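# Instance-Optimal Sample Complexity of Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against data poisoning often begin by recovering the subspace that carries the clean features. Liu, Li, Vorobeychik and Oprea showed that noise-free recovery withstands $n_1$ inserted rows exactly when the clean rows keep their rank after any $n_1$ deletions. This is a condition on the sample, and it leaves open how much clean data must be collected. We answer that question for every feature distribution. Let $\tau$ be the expected number of rows needed to span the subspace without an attack, and let $\delta$ be the least probability of falling outside one of its proper subspaces. Then $\Theta(\tau+n_1/\delta)$ clean rows are necessary and sufficient, with absolute constants. Behind this is a stronger fact: $O(\tau/\varepsilon^2)$ rows estimate the mass outside every subspace within a factor $1\pm\varepsilon$. We also show that the required number of rows is sharply concentrated. For graphs, this proves a conjecture of Aldous on edge connectivity, with the asymptotically optimal constant.

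## 1 Introduction

A learner that collects training data from untrusted sources must expect some of it to be planted. Liu et al. [1] proposed a two-step defense for high-dimensional regression: recover the rank-$k$ row space of the clean feature matrix $\mathbf X_\star$, and then run a trimmed regression inside it. Their approach makes no independence or tail assumptions on the features. With $n$ clean rows, $n_1$ inserted rows and no noise, they show that the first step is possible exactly when
$$n_1+\mathit{MS}_{k-1}(\mathbf X_\star)<n, \tag{1}$$
where $\mathit{MS}_{k-1}$ is the largest number of clean rows in a subspace of dimension $k-1$.

A defender cannot choose $\mathit{MS}_{k-1}$, but can collect more data. We ask how many rows from an arbitrary distribution are needed before (1) holds, compared with the number $\tau$ needed without an attack. Collecting $n_1+1$ disjoint spanning sets costs $(n_1+1)\tau$ rows on average. We show that the true cost is additive, and that only one other parameter of the distribution enters it.

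We obtain three results.

- **An additive law for every distribution.** The sample complexity is $\Theta(\tau+n_1/\delta)$. The lower bound holds even for a learner who knows the distribution up to a rotation. For large $n_1$, the complexity is $(1+o(1))\tau$ when $n_1\ll\delta\tau$, and $(1+o(1))n_1/\delta$ when $n_1\gg\delta\tau$.
- **Uniform convergence at the spanning time.** Once the sample is a constant factor larger than what is needed to span, it estimates the mass outside all subspaces with small relative error. A more general form bounds the error of recovery when (1) fails.
- **A sharp threshold.** For $n_1\ge2$, the first $n$ at which (1) holds has standard deviation at most $1/\sqrt{n_1-1}$ times its mean.

**Related Work:** Maunu and Lerman [2] also study condition (1), and Hardt and Moitra [3] study the computational cost of subspace recovery. Our results concern sample size only.

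Relative deviation bounds for VC classes [4] show that $O((k\log(2/\delta)+n_1)/\delta)$ rows suffice. The compression arguments of Clarkson and Shor [5] and Campi and Garatti [6] give $O((k+n_1)/\delta)$. These bounds can be polynomially too large for a given distribution.

The closest results come from sparsification. Karger [7] showed that $O(\varepsilon^{-2}\delta^{-1}\log k)$ random edges preserve all cuts of a $k$-vertex graph, and Khanna, Putterman and Sudan [8] extended his method to codes over finite fields. For matroids, the known bounds [9, 10] use the strength $\psi$, the least ratio of the mass outside a subspace to its codimension. It satisfies $1/\psi\le\tau\le O(\log(2k)/\psi)$. For a distribution on $N$ points, Quanrud's counting bound [10] gives relative error $\varepsilon$ from $O(\varepsilon^{-2}\psi^{-1}\log N)$ samples, which determines our sample complexity up to a factor $\log N$. We remove this factor on every instance, allow infinite support, and find the leading constants in the two extreme regimes.

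Aldous [11] proved concentration for the time at which a random multigraph acquires $h$ disjoint spanning trees. He conjectured a similar result for $h$-edge-connectivity, and we know of no earlier proof.

## 2 Problem Setup and Solution Overview

Let $\mu$ be any Borel probability measure on $\mathbb R^m$. Let $V$ be the smallest subspace with $\mu(V)=1$, and assume $1\le k=\dim V<m$. The data arise as follows.

1. **Ground truth:** $x_1,x_2,\dots$ are independent draws from $\mu$, and the first $n$ are the rows of $\mathbf X_\star$.
2. **Corruption:** an adversary sees $\mathbf X_\star$, inserts $n_1$ arbitrary rows, and shuffles the result.
3. **Recovery:** the learner receives these rows, together with $k$ and $n_1$, and must return $V$.

Write $\gamma=n_1/n$. For a subspace $F$, let $q(F)=\mu\{x\notin F\}$, and let $q_n(F)$ be the fraction of $x_1,\dots,x_n$ outside $F$. Put $L_s=\operatorname{span}(x_1,\dots,x_s)$.

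**Definition 1.** The *robust spanning time* $T_j$ is the least $n$ such that $nq_n(F)>j$ for every subspace $F\subsetneq V$. We set
$$\tau=\mathbb E T_0,\qquad \delta=\min_{F\subsetneq V}q(F).$$
The *clean learning curve* $\rho(s)$ is the least $a$ with $\Pr(q(L_s)\le a)\ge 1/2$.

Condition (1) says exactly that $n\ge T_{n_1}$. The minimum defining $\delta$ is attained, by Fatou's lemma and compactness, so $\delta>0$. Until the rows span $V$, each new row raises the rank with probability at least $\delta$. Spanning also requires a row outside the minimizing subspace. Hence $1/\delta\le\tau\le k/\delta$, and every $T_j$ has finite moments. By Markov's inequality, $\rho(s)=0$ for $s\ge2\tau$.

Throughout, $C$ and $c$ denote positive absolute constants. Events that quantify over subspaces are projections of Borel sets, so they are measurable in the completed probability space.

### 2.1 Solution overview and paper organization

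Section 3 shows that $T_{n_1}$ governs every learner, and then bounds its mean in two ways. Both arguments use the fact that deleting $j$ rows from a spanning sample loses at most $j$ dimensions, so the adversary's choices can be analyzed in a small quotient space. Section 4 proves concentration. Section 5 treats approximate recovery, graphs, and the limits of the additive law. The longer proofs are in the appendices.

## 3 Exact Subspace Recovery

### 3.1 Warmup: Reduction to a Stopping Time

To state a lower bound for an individual distribution, we reveal $\mu$ to the learner and hide only its orientation. The clean rows are $x_iR$ for an unknown orthogonal matrix $R$, and the target is $VR$. Let $f(n,n_1)$ be the minimax failure probability, with the worst case taken over $R$ and the adversary. Let $n^\ast$ be the least $n$ with $f(n,n_1)\le1/4$.

**Theorem 1.** *For every $\mu$,*
$$\tfrac12\Pr(T_{n_1}>n)\le f(n,n_1)\le\Pr(T_{n_1}>n).$$
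*In particular, $\frac12\mathbb ET_{n_1}\le n^\ast\le\lceil4\,\mathbb ET_{n_1}\rceil$.*

This is a distributional form of Theorems 1 and 2 of [1]. The upper bound is achieved by their Algorithm 1, which returns the span of any $n$ rows of rank $k$ and does not know $\mu$.

### 3.2 Dealing with Few Corrupted Rows

**Theorem 2.** *Let $j\ge1$ and $\ell=\ln(3+\delta\tau/j)$. Then*
$$\mathbb ET_j\le\tau+\frac j\delta\,(\ell+2\ln\ell+12).$$

Thus $o(\delta\tau)$ corrupted rows are asymptotically free. The coefficient $1$ of $\ell$ cannot be lowered. For the uniform distribution on $k$ coordinate vectors, $\delta=1/k$ and $\tau\sim k\ln k$. For fixed $j$ we then have $\ell\sim\ln\ln k$, while Newman and Shepp [12] showed that $\mathbb ET_j-\tau\sim jk\ln\ln k$.

### 3.3 Dealing with Many Corrupted Rows

For large $j$ we need accurate counts outside every subspace. The next theorem supplies them, and it involves the distribution only through its clean learning curve.

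**Theorem 3.** *Let $1\le s\le n$ be integers and let $u\ge1$. With probability at least $1-e^{-u}$, every subspace $F$ satisfies*
$$|q_n(F)-q(F)|\le C\left(q(F)\sqrt{\frac sn}+\sqrt{\frac{q(F)\,u}{n}}+\rho(s)+\frac un\right).$$

The idea is as follows. If $q(F)\le p$, an auxiliary sample of size $2s$ falls entirely inside $F$ with probability $e^{-O(ps)}$. When it does, its span typically misses only $O(p)$ of the mass and is only $O(ps)$ dimensions short of covering nearly all of it. So such subspaces behave like a class of VC dimension $O(ps)$, whatever $k$ is.

**Corollary 1.** *Let $0<\varepsilon\le1$ and $u\ge1$. If $n\ge C_0(\tau+u/\delta)/\varepsilon^2$, where $C_0$ is an absolute constant, then with probability at least $1-e^{-u}$,*
$$|q_n(F)-q(F)|\le\varepsilon\,q(F)\quad\text{for every subspace }F.$$

For $\varepsilon<1$ this conclusion forces the sample to span $V$, so $\Omega(\tau)$ rows are necessary for every $\mu$.

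**Theorem 4.** *For every $\mu$ and $j\ge0$,*
$$\max\Big\{\tau,\frac{j+1}\delta\Big\}\le\mathbb ET_j\le\frac j\delta+C\Big(\sqrt{\frac{\tau j}{\delta}}+\tau\Big).$$
*Consequently $n^\ast=\Theta(\tau+n_1/\delta)$, with absolute constants.*

The square-root term is needed. For the coordinate distribution, Poissonization shows that $\mathbb ET_j$ is $k$ times the expected maximum of $k$ independent $\mathrm{Gamma}(j+1)$ variables. Letting $j\to\infty$ and then $k\to\infty$ gives $\mathbb ET_j-j/\delta\sim\sqrt{2\tau j/\delta}$.

As an example, split $k$ coordinates into $\sqrt k$ equal blocks, and let each row be a standard Gaussian vector on a random block. Then $\delta=1/\sqrt k$ and $\tau=\Theta(k)$, so $\Theta(k)$ clean rows withstand $\sqrt k$ corrupted ones. The compression bound asks for order $k^{3/2}$ rows, and the strength bound asks for at least order $k\log k$.

## 4 Sharpness of the Threshold

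**Theorem 5.** *For every $\mu$ and $j\ge2$,*
$$\operatorname{Var}T_j+\mathbb ET_j\le\frac{(\mathbb ET_j)^2}{j-1}.$$

When $k=1$, $T_j$ is negative binomial and the left side equals $(\mathbb ET_j)^2/(j+1)$. So the constant is asymptotically optimal.

Theorems 1 and 5 and Chebyshev's inequality give
$$n^\ast=\big(1+O(n_1^{-1/2})\big)\,\mathbb ET_{n_1}.$$
Together with Theorems 2 and 4, this yields the two asymptotic formulas in the introduction. It also shows that, for large $n_1$, knowing $\mu$ up to rotation saves only a vanishing fraction of the data.

## 5 Extensions and Limits

### 5.1 Approximate Recovery and Regression

When (1) fails, the output of Algorithm 1 of [1] still contains all but $n_1$ clean rows. This is enough to bound its error.

**Corollary 2.** *Let $0<\varepsilon\le1$, $u\ge1$ and $s=\lfloor c\varepsilon^2n\rfloor\ge1$. With probability at least $1-e^{-u}$, every subspace $F$ containing all but $n_1$ clean rows satisfies*
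$$q(F)\le(1+\varepsilon)\gamma+C\Big(\rho(s)+\frac u{\varepsilon n}\Big).$$

*Proof.* For small $c$, Theorem 3 and the AM–GM inequality give $q(F)\le\gamma+\frac\varepsilon2q(F)+C(\rho(s)+u/(\varepsilon n))$. Rearrange. ∎

So the poisoned learning curve is bounded by a rescaled clean curve plus about $\gamma$. With exact labels $y=x\beta^\star$, a minimizer $\hat\beta$ of the trimmed squared loss fits $n$ rows exactly. The same bound therefore holds for $\mu\{x:x\hat\beta\ne x\beta^\star\}$.

### 5.2 Matroids and Graphs

The proofs of Theorems 2–5 use only span and rank. They hold for any distribution on a finite matroid, with flats in place of subspaces. For a connected weighted graph whose edges are drawn in proportion to their weights, $T_j$ is the time at which the sampled multigraph becomes $(j+1)$-edge-connected.

**Corollary 3.** *Let a finite connected graph have positive edge weights $w_e$.*

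*(a) Let $\tau$ be the expected number of draws needed to connect it. Then $O(\tau/\varepsilon^2)$ draws, rescaled, preserve all cuts within a factor $1\pm\varepsilon$ with probability at least $0.99$.*

*(b) Let copies of each edge $e$ arrive as independent Poisson processes of rate $w_e$. For $h\ge3$, the time $T'_h$ at which the multigraph becomes $h$-edge-connected satisfies*
$$\frac{\mathrm{s.d.}(T'_h)}{\mathbb ET'_h}\le\frac1{\sqrt{h-2}}.$$

*Proof.* Part (a) is Corollary 1, using $1/\delta\le\tau$. For (b), scale the total rate to one. Then $T'_h$ is a sum of $T_{h-1}$ independent standard exponentials, so it has mean $\mathbb ET_{h-1}$ and variance $\operatorname{Var}T_{h-1}+\mathbb ET_{h-1}$. Apply Theorem 5. ∎

Part (b) proves the conjecture in Section 1.3 of [11]. A single edge gives the ratio $1/\sqrt h$.

### 5.3 Where the Additive Law Fails

**General set systems.** Take the uniform distribution on $M$ disjoint pairs of points, and consider the sets containing one point from each pair. Each has mass $1/2$. A sample meets all of them once it contains a whole pair, which takes $O(\sqrt M)$ draws on average. Meeting all of them $j$ times takes $\Omega(\sqrt{Mj})$ draws, because $n$ draws contain only $O(n^2/M)$ matching pairs on average. At $j=\sqrt M$ this exceeds the additive prediction by a factor of order $M^{1/4}$.

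**Conditioning.** Stability under feature noise requires a large singular value as well as full rank, and the law does not extend to that requirement. Let $x\in\mathbb R^k$ equal $\sqrt k\,e_i$, for a uniform $i$, with probability $1/2$. Let it equal $k^{1/4}g$, for a standard Gaussian $g$, with probability $k^{-1/2}$, and let it be zero otherwise. Then $O(k\log k)$ rows give $\sigma_{\min}^2\ge n/4$ with high probability, and $\Pr(|\langle x,v\rangle|\ge1)\ge ck^{-1/2}$ for every unit $v$. For $n_1=\lceil k^{1/4}\rceil$, an additive law would predict that $O(k\log k)$ rows stay well conditioned after $n_1$ deletions.

Now take $n=kn_1$. With high probability each $e_i$ occurs at most $n_1$ times, and there are $O(k^{3/4})$ Gaussian rows. By the standard singular value bound for rectangular Gaussian matrices, some $v=(1,w)$ with $\|w\|^2=O(k^{-1/4})$ is orthogonal to all the Gaussian rows. After the copies of $e_1$ are deleted, this $v$ shows that $\sigma_{\min}^2\le kn_1\|w\|^2=o(n)$.

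## 6 Conclusion

For every feature distribution, exact subspace recovery under poisoning needs $\Theta(\tau+n_1/\delta)$ clean rows, and the threshold becomes sharp as $n_1$ grows. The coordinate distribution attains the leading overhead for fixed $n_1$, and its order for large $n_1$. We do not know whether it is asymptotically the worst distribution at every ratio $n_1/(\delta\tau)$.

## A Proofs of Theorems in Section 3

### A.1 Theorem 1

Suppose $n\ge T_{n_1}$. Any $n$ observed rows include at least $n-n_1$ clean ones, and these span the target. So $n$ rows of rank $k$ span exactly the target. This proves the upper bound.

For the lower bound, draw $R$ from Haar measure, independently of the $x_i$. If $n<T_{n_1}$, let $D$ be the first index set, in some fixed order, such that $|D|\le n_1$ and $H=\operatorname{span}(x_i:i\le n,\ i\notin D)$ is a proper subspace of $V$. Draw $U$ from Haar measure on the orthogonal matrices that fix $H$ pointwise, and put $R'=UR$. The adversary inserts $x_iR'$ for $i\in D$, pads with zero rows, and shuffles uniformly.

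Given the $x_i$, the pair $(R,R')$ is exchangeable, and the observed multiset is unchanged when $R$ and $R'$ are swapped. Since $H\subsetneq V\subsetneq\mathbb R^m$, we have $VR\ne VR'$ almost surely. So the learner fails with conditional probability at least $1/2$.

The upper bound on $n^\ast$ follows from Markov's inequality. For the lower bound, $f(n,n_1)\le1/4$ implies $\Pr(T_{n_1}\le n)\ge1/2$. Splitting the sequence into independent blocks of length $n$ then gives $\mathbb ET_{n_1}\le2n$. ∎

### A.2 Theorem 2

Let $\mathcal E_s$ be the event $1\le k-\dim L_s\le j$. The span stays at each positive codimension for at most $1/\delta$ steps on average, so
$$\sum_{s\ge0}\Pr(\mathcal E_s)\le j/\delta. \tag{2}$$
The next lemma is a compression count in the style of [5, 6], applied only to the last $j$ dimensions.

**Lemma 1.** *Let $s\ge0$ and $t\ge1$ be integers, let $n=s+t+j$, and let $0<\theta\le1/3$. Then*
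$$\Pr(T_0\le s,\ T_j>n)\le\Pr(\mathcal E_s)\Big(\frac n{\theta^2t}\Big)^je^{-(1-2\theta)\delta t}.$$

*Proof.* On the event in question, some $F\subsetneq V$ contains all of the first $n$ rows except those in a set $D$ with $1\le|D|\le j$. List the other rows in order as $z_1,z_2,\dots$. There are at least $s+t$ of them.

The rows $z_1,\dots,z_s$ lie in $F$ and include all but at most $j$ of the spanning rows $x_1,\dots,x_s$. So their span has codimension between $1$ and $j$ in $V$. Each row indexed by $D$ lies outside $\operatorname{span}(z_1,\dots,z_{s+t})$.

For a fixed $D$, the $z_i$ are independent draws from $\mu$, independent of the rows in $D$. Put $Q=q(L_{s+t})$, which is either $0$ or at least $\delta$. A union bound over $D$ shows that the probability is at most
$$\mathbb E\Big[\mathbf 1_{\mathcal E_s}\sum_{i=1}^j\binom niQ^i\Big]\le\Big(\frac n{\theta t}\Big)^j\,\mathbb E\big[\mathbf 1_{\mathcal E_s}\mathbf 1_{Q\ge\delta}\,e^{\theta tQ}\big].$$
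Here we used $\sum_{i\le j}\binom niQ^i\le\lambda^{-j}e^{\lambda nQ}$ with $\lambda=\theta t/n\le1$.

Condition on $x_1,\dots,x_s$ in $\mathcal E_s$, and let $0<y\le1$. As long as the mass outside the current span is at least $y$, each step raises the rank with probability at least $y$. The event $Q\ge y$ requires this to hold for all $t$ steps, with fewer than $j$ increases. Hence, conditionally,
$$\Pr(Q\ge y)\le\Pr(\mathrm{Bin}(t,y)\le j-1)\le\theta^{1-j}e^{-(1-\theta)ty}.$$
It follows that
$$\begin{aligned}\mathbb E\big[\mathbf 1_{Q\ge\delta}e^{\theta tQ}\big]&=e^{\theta t\delta}\Pr(Q\ge\delta)+\int_\delta^1\theta te^{\theta ty}\Pr(Q\ge y)\,dy\\&\le\theta^{1-j}\Big(1+\frac\theta{1-2\theta}\Big)e^{-(1-2\theta)\delta t}\le\theta^{-j}e^{-(1-2\theta)\delta t}.\end{aligned}$$
∎

*Proof of Theorem 2.* Take $\theta=1/(3\ell)$, and define
$$\Lambda(s)=\frac{\ln(2+\delta s/j)+2\ln(1/\theta)}{1-2\theta},\qquad t(s)=\lceil j\Lambda(s)/\delta\rceil.$$
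Since $t(s)\ge j/\delta$, we have $(s+t(s)+j)/t(s)\le2+\delta s/j$. Lemma 1 therefore gives
$$\Pr\big(T_0\le s,\ T_j>s+t(s)+j\big)\le\Pr(\mathcal E_s).$$
Let $S$ be the least $s\ge T_0$ with $T_j\le s+t(s)+j$. Summing over $s$ and using (2), we get $\mathbb ES\le\tau+j/\delta$. The function $\Lambda$ is increasing and concave, so
$$\mathbb ET_j\le\mathbb ES+j+1+\frac j\delta\Lambda(\mathbb ES)\le\tau+\frac j\delta\big(3+\Lambda(\tau+j/\delta)\big).$$
Finally, $\ell\ge1$ implies $1/(1-2\theta)\le1+2/\ell$ and $\ln(3\ell)/\ell\le\ln3$. Thus
$$\Lambda(\tau+j/\delta)\le(\ell+2\ln(3\ell))(1+2/\ell)\le\ell+2\ln\ell+2+6\ln3,$$
and $5+6\ln3<12$. ∎

### A.3 Theorem 3

We use the VC inequality in its logarithm-free form [13, 4]. Take a suitably measurable class of sets of VC dimension at most $d$, an i.i.d. sample of size $M$, and $v\ge1$. With probability at least $1-e^{-v}$, the number of sample points in every set of the class is within $C\sqrt{M(d+v)}$ of its mean.

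Write $a=\rho(s)$. For $p>0$ with $p\ge a$, call a subspace $G$ *$p$-good* if $q(G)\le10p$ and some subspace $G'\supseteq G$ satisfies
$$q(G')\le a,\qquad\dim G'-\dim G\le4ps.$$

The first lemma plays the role of Karger's cut-counting argument [7]. There may be infinitely many subspaces with $q(F)\le p$, so we cover them instead of counting them.

**Lemma 2.** *There is a random subspace $G$ such that, for every fixed $F$ with $q(F)\le p$,*
$$\Pr(G\subseteq F\text{ and }G\text{ is }p\text{-good})\ge\tfrac18e^{-4ps}.$$

*Proof.* If $p>1/2$, take $G=\{0\}$. It is $p$-good, with $G'$ any value of $L_s$ that has $q(L_s)\le a$.

Otherwise, let $z_1,\dots,z_{2s}$ be independent draws from $\mu$. Put $G_t=\operatorname{span}(z_1,\dots,z_t)$ and $G=G_{2s}$. All the draws lie in $F$ with probability at least $(1-p)^{2s}\ge e^{-4ps}$. Condition on this event, so that the $z_i$ are independent draws from $\mu_F=\mu(\cdot\mid F)$. It remains to show that $G$ is then $p$-good with probability at least $1/8$.

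Generate $z_1,\dots,z_s$ by drawing $s$ points from $\mu$ and replacing each one outside $F$ with a fresh draw from $\mu_F$. Let $L$ be the span of the original $s$ points. We have $q(L)\le a$ with probability at least $1/2$. By Markov's inequality, at most $4ps$ points are replaced with probability at least $3/4$. So both events hold with probability at least $1/4$. Condition on any such outcome.

For $s\le t\le2s$, put $h_t=\dim(L+G_t)-\dim G_t$. Then $h_s\le4ps$. The sequence $h_t$ is nonnegative and nonincreasing, and it drops by one whenever $z_{t+1}\in L\setminus G_t$. If $q(G_t)>10p$, this happens with probability at least
$$\mu\big((F\cap L)\setminus G_t\big)\ge10p-p-a\ge8p.$$
Since $q(G_t)$ is nonincreasing,
$$8ps\,\Pr\big(q(G_{2s})>10p\big)\le\mathbb E[h_s-h_{2s}]\le4ps.$$
So $q(G)\le10p$ with probability at least $1/2$. In that case $G$ is $p$-good, with $G'=L+G$. ∎

**Lemma 3.** *Fix a $p$-good subspace $G$ and $v\ge1$. With probability at least $1-e^{-v}$, every subspace $F\supseteq G$ satisfies*
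$$|q_n(F)-q(F)|\le C\Big(\sqrt{\frac{p(ps+v)}n}+\frac{ps+v}n+a\Big). \tag{3}$$

*Proof.* Split the complement of $F$ into the part outside $G'$ and the part $K=G'\setminus F$. The first part has mass at most $a$. Its empirical mass is at most $q_n(G')$, which is at most $C(a+v/n)$ with probability at least $1-e^{-v}/3$, by Bernstein's inequality.

All the sets $K$ lie in $E=G'\setminus G$, and $\mu(E)\le10p$. We may assume $\mu(E)>0$. If these sets shatter a collection of points, then each point lies outside a subspace containing $G$ and the other points. The points are therefore independent modulo $G$, so the VC dimension is at most $4ps$.

Let $M$ be the number of rows in $E$. With probability at least $1-e^{-v}/3$, Bernstein's inequality gives $|M-n\mu(E)|\le C(\sqrt{npv}+v)$, and hence $M\le C(np+v)$. Given $M$, these rows are independent draws from $\mu(\cdot\mid E)$. By the VC inequality, except with probability $e^{-v}/3$, the number of rows in every $K$ differs from $n\mu(K)$ by at most
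$$C\sqrt{M(ps+v)}+|M-n\mu(E)|.$$
On the intersection of these events, this is at most $C(\sqrt{np(ps+v)}+ps+v)$. Adding the two parts gives (3). ∎

*Proof of Theorem 3.* Fix $p>0$ with $p\ge a$, and put $v=u+5ps+1+\ln8$. Let $\mathcal B_p$ be the event that some $F$ with $q(F)\le p$ violates (3). Draw $G$ as in Lemma 2, independently of the data.

Consider the probability that $G$ is $p$-good and some $F\supseteq G$ violates (3). Conditioning on the data and using Lemma 2, it is at least $\frac18e^{-4ps}\Pr(\mathcal B_p)$. Conditioning on $G$ and using Lemma 3, it is at most $e^{-v}$. Hence
$$\Pr(\mathcal B_p)\le e^{-u-1-ps}.$$
Since $s\le n$, outside $\mathcal B_p$ every $F$ with $q(F)\le p$ satisfies
$$|q_n(F)-q(F)|\le C\big(p\sqrt{s/n}+\sqrt{pu/n}+a+u/n\big). \tag{4}$$

Next, every $F$ has either $q(F)\le a$ or $q(F)\ge1/(2s)$. Indeed, if $q(F)<1/(2s)$, then $L_s\subseteq F$ with probability greater than $1/2$. This event must meet the event $q(L_s)\le a$, so $q(F)\le a$.

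Apply (4) at $p=a$ if $a>0$, and at every $p=2^i/s\ge a$ with $i\ge0$. The total failure probability is at most
$$e^{-u-1}\Big(1+\sum_{i\ge0}e^{-2^i}\Big)<e^{-u}.$$
If $q(F)>a$, one of the values $p=2^i/s$ lies in $[q(F),2q(F)]$, and (4) gives the claim. If $0<q(F)\le a$, then (4) at $p=a$ gives the bound $C(a+u/n)$. Subspaces with $q(F)=0$ contain $V$, which almost surely contains every row. ∎

### A.4 Corollary 1 and Theorem 4

For Corollary 1, apply Theorem 3 with $s=\lceil2\tau\rceil$, so that $\rho(s)=0$. If $q(F)>0$, then $q(F)=q(F\cap V)\ge\delta$. The relative error is therefore at most
$$C\big(\sqrt{\tau/n}+\sqrt{u/(\delta n)}+u/(\delta n)\big),$$
which is at most $\varepsilon$ when $C_0$ is large enough. The case $q(F)=0$ was handled above.

For the lower bound in Theorem 4, note that $T_j\ge T_0$, and that $j+1$ rows must fall outside a fixed $F\subsetneq V$ with $q(F)=\delta$.

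For the upper bound, put $b=C_0(\tau+u/\delta)$, and let $n$ be the least integer greater than $(\sqrt{j/\delta}+\sqrt b)^2$. Apply Corollary 1 with $\varepsilon=\sqrt{b/n}$. With probability at least $1-e^{-u}$, every $F\subsetneq V$ has
$$nq_n(F)\ge\delta\sqrt n\,(\sqrt n-\sqrt b)>j.$$
Since $1/\delta\le\tau$, for all $u\ge1$ we obtain
$$\Pr\Big(T_j>1+\big(\sqrt{j/\delta}+\sqrt{C_0(1+u)\tau}\big)^2\Big)\le e^{-u}.$$
Integrating this tail gives the bound on $\mathbb ET_j$. The statement about $n^\ast$ follows from Theorem 1. ∎

## B Proof of Theorem 5

We use a martingale as Aldous [11] does, but run it backward in time, so that rows are removed instead of added. We bound its jumps by counting pivotal rows, an idea that goes back to Margulis [14]; see also [15].

Write $T=T_j$. Call a multiset of rows *safe* if more than $j$ of them lie outside every $F\subsetneq V$. Let $\mathcal G_n$ be the $\sigma$-field of events invariant under permutations of $x_1,\dots,x_n$, and put $M_n=\mathbb E[T\mid\mathcal G_n]$. Then $M_1=T$. By reverse martingale convergence and the Hewitt–Savage law, $M_n\to\mathbb ET$ in $L^2$. Hence
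$$\operatorname{Var}T=\sum_{n\ge2}\mathbb E\operatorname{Var}(M_{n-1}\mid\mathcal G_n). \tag{5}$$
On the event $T>n$, which belongs to $\mathcal G_n$, we have $M_{n-1}=M_n=T$. So condition on $\mathcal G_n$ with $T\le n$. The first $n$ rows are then a uniformly random ordering of a fixed safe multiset $W$, whose elements we treat as labeled.

Give the elements of $W$ independent uniform arrival times in $[0,1]$. Let $W_u$ consist of those that have arrived by time $u$, and let $\xi$ be the first time at which $W_u$ is safe. The order of arrival is independent of the order statistics, so
$$\mathbb E\xi^r=\frac{\mathbb E[T(T+1)\cdots(T+r-1)\mid\mathcal G_n]}{(n+1)\cdots(n+r)}. \tag{6}$$
For $x\in W$, let $A(u)$, $A_x^-(u)$ and $A_x^+(u)$ be the probabilities that $W_u$, $W_u\setminus\{x\}$ and $W_u\cup\{x\}$, respectively, are safe. Define
$$D_x=\int_0^1(A-A_x^-)\,du=\int_0^1u\,(A_x^+-A_x^-)\,du\ge0.$$

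By (6), $M_n=(n+1)\mathbb E\xi$. If $x$ is the $n$th row, then
$$M_{n-1}=n\int_0^1(1-A_x^-)\,du=n(\mathbb E\xi+D_x).$$
When $W\setminus\{x\}$ is safe, the first equality is (6) for $n-1$ rows. Otherwise both of its sides equal $n$. Averaging over $x$ and using the martingale property gives $\sum_xD_x=\mathbb E\xi$. Therefore
$$\operatorname{Var}(M_{n-1}\mid\mathcal G_n)\le n\sum_xD_x^2\le n\,\mathbb E\xi\cdot\max_xD_x. \tag{7}$$

Suppose that $W_u\cup\{x\}$ is safe and $W_u\setminus\{x\}$ is not. Then some $F\subsetneq V$ has exactly $j+1$ elements of $W_u\cup\{x\}$ outside it, one of which is $x$. Removing any of the other $j$ destroys safety. By the Margulis–Russo formula, $u\,(A_x^+)'(u)$ is the expected number of elements $y\in W_u\setminus\{x\}$ whose removal turns $W_u\cup\{x\}$ from safe to unsafe. Thus $j(A_x^+-A_x^-)\le u\,(A_x^+)'$.

We integrate by parts, using $A_x^+(1)=1$ and $A_x^+\ge A$:
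$$D_x\le\frac1j\int_0^1u^2(A_x^+)'\,du=\frac1j\int_0^12u\,(1-A_x^+)\,du\le\frac{\mathbb E\xi^2}j.$$
Since $\mathbb E\xi\cdot\mathbb E\xi^2\le\mathbb E\xi^3$, equations (5)–(7) give
$$\operatorname{Var}T\le\frac1j\,\mathbb E\Big[T(T+1)(T+2)\sum_{n\ge T}\frac1{(n+2)(n+3)}\Big]=\frac{\mathbb E[T(T+1)]}j. \tag{8}$$

Finally, apply (8) to the distribution that draws from $\mu$ with probability $p$ and otherwise returns the zero vector (a loop, in a matroid). Its robust spanning time is a sum of $T$ independent geometric variables. It has mean $\mathbb ET/p$ and variance $(\operatorname{Var}T+(1-p)\mathbb ET)/p^2$. Multiplying (8) by $p^2$ and letting $p\to0$ gives
$$j(\operatorname{Var}T+\mathbb ET)\le\operatorname{Var}T+\mathbb ET+(\mathbb ET)^2,$$
which rearranges to the theorem. ∎
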